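\documentclass[11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm}

\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\expect}{\mathbb{E}}
\DeclareMathOperator{\pbinom}{Bin}
\DeclareMathOperator{\ppois}{Po}
\DeclareMathOperator{\pbeta}{Beta}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Short proofs for binomial and beta probabilities\\ near the centre}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  For integers \(l \geq 1\) and \(1 \leq \mu \leq n-l\), Wiklund showed that a
  \(\pbinom(n,\mu/n)\) variable is at least \(\mu+l\) with probability between
  \((\mu/(\mu+l))^{\mu+l}\) and \(1/2\), and that the lower bound is smallest at
  \(\mu=1\). We prove this from first principles, replacing Hoeffding's
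  comparison theorem by a tangent line to a convex function. We also give a
  short proof of Wiklund's companion theorem, a sufficient condition for
  \(\prob(\pbeta(pn+a,(1-p)n+b) \leq p)\) to be monotone in the real parameter
  \(n\). With one further lemma, the argument shows that monotonicity over the
  whole admissible range of \(n\) fails exactly when \((1-p)a-pb\) lies strictly
  between \(0\) and \((1-2p)/3\). This disproves the conjecture that no
  condition is needed.
\end{abstract}

\section{Introduction}

A binomial random variable \(X_{n,\mu} \sim \pbinom(n,\mu/n)\) with mean
\(\mu > 1\) reaches its mean with probability greater than \(1/4\). This bound
is due to Greenberg and Mohri~\cite{GM}, who were motivated by its uses in
learning theory, and related estimates were obtained by Pelekis and
Ramon~\cite{PR} and by Doerr~\cite{Doerr}. The main theorem of
Wiklund~\cite[Theorem~1]{Wiklund} extends it to a sharp lower bound on
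\(\prob(X_{n,\mu} \geq \mu+l)\) for positive integers \(\mu\) and \(l\) with
\(\mu+l \leq n\).

Wiklund's proof iterates two inequalities comparing \(n\) trials with \(n-1\)
trials, which go back to Anderson and Samuels~\cite{AS} and were also used by
Jogdeo and Samuels~\cite{JS}. He takes these from a theorem of
Hoeffding~\cite[Theorem~5]{Hoeffding}, which solves an extremal problem over all
sums of \(n\) independent indicators with a given mean, and that theorem carries
the weight of the proof. The short proof of the \(1/4\) bound by
Pinelis~\cite{PinelisBin} has the same source. Other routes to the \(1/4\) bound
include Doerr's estimates, a Berry--Esseen argument in the appendix
of~\cite{PinelisBin}, and a recent theorem of Ai, Karagiannis, Ku\v{z}elka and
Pelekis~\cite{AKKP} on distributions with increasing failure rate. These results
do not give the sharp bound for general \(l\).

Our main purpose is to remove the extremal problem from the proof. A binomial
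tail is a convex function of the success probability on the interval that
matters, and the two tails for \(n-1\) trials are exactly the values at
\(\mu/n\) of two of its tangent lines. This gives both inequalities at once.
They yield the lower bounds as in~\cite{Wiklund}, and they yield the upper bound
\(1/2\) by comparison with a fair coin, so no limit theorem is needed either.
The inequalities and their iteration belong to the authors above. What we
contribute is the derivation.

Most of the work in~\cite{Wiklund} goes into a second result, Theorem~3 there,
which concerns beta distributions and is proved through nine lemmas. We give a
short proof of this theorem too. We keep Wiklund's idea of pairing the two
points at which \(x^{p}(1-x)^{1-p}\) takes a given value, but we use the level
as the variable of integration, as is customary in Laplace's method. A single
logarithmic derivative then replaces the conditional stochastic orders, the
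second order differential equation and the convexity of the pairing map.

The same derivative leads to the exact range of parameters in which the beta
theorem holds, and so to a negative answer to the conjecture that follows it
in~\cite{Wiklund}. The closest earlier result of this kind is due to
Pinelis~\cite{PinelisGamma}: for a standard gamma variable \(G_{s}\) of shape
\(s\), the probability \(\prob(G_{s}-s>c)\) is monotone in \(s\) precisely when
\(c \notin (-1/3,0)\).

\section{Main Results}

We write \(X_{n,\mu} \sim \pbinom(n,\mu/n)\) and
\(Z_{\lambda} \sim \ppois(\lambda)\), and we sometimes let the name of a
distribution stand for a variable with that distribution. The first statement is
Theorem~1 of~\cite{Wiklund}, with the upper bound made strict.

\begin{theorem}\label{thm:binomial}
  If \(n\), \(\mu\) and \(l\) are positive integers with \(\mu+l \leq n\), then
  \begin{equation*}
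    \frac12 > \prob(X_{n,\mu} \geq \mu+l)
    \geq \Big(\frac{\mu}{\mu+l}\Big)^{\mu+l}
    \geq \frac{1}{(1+l)^{1+l}}.
  \end{equation*}
  The last two quantities equal \(\prob(X_{\mu+l,\mu}=\mu+l)\) and
  \(\prob(X_{1+l,1}=1+l)\), respectively.
\end{theorem}

Rounding and passing to the limit, as in~\cite{Wiklund}, give versions for
non-integer means and for the Poisson distribution. The case \(l=0\) of the
first part below contains the \(1/4\) bound.

\begin{corollary}\label{cor:binomial}
  For integers \(n\) and \(l \geq 0\) and real \(\mu\) with
  \(1 \leq \mu < n-l\), put \(m=\lfloor\mu\rfloor\). Then
  \begin{equation*}
    \prob(X_{n,\mu} > \mu+l)
    \geq \Big(\frac{m}{m+l+1}\Big)^{m+l+1}
    \geq \frac{1}{(2+l)^{2+l}}.
  \end{equation*}
  For positive integers \(\lambda\) and \(l\),
  \begin{equation*}
    \frac12 \geq \prob(Z_{\lambda} \geq \lambda+l) \geq \prob(Z_{1} \geq 1+l).
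  \end{equation*}
\end{corollary}

For the beta distribution, fix \(p \in (0,1)\) and \(a,b \in \R\), and set
\begin{equation*}
  q = 1-p, \qquad \gamma = q-p, \qquad \delta = qa-pb, \qquad
  n_{0} = \max(-a/p,\,-b/q).
\end{equation*}
For real \(n>n_{0}\) let
\begin{equation*}
  W_{n} \sim \pbeta(pn+a,\,qn+b), \qquad H(n) = \prob(W_{n} \leq p).
\end{equation*}
With \(a=l\) and \(b=1-l\), the function \(H\) interpolates the probabilities in
Theorem~\ref{thm:binomial} along the line \(\mu=pn\).

\begin{theorem}\label{thm:beta}
  For all \(p\), \(a\) and \(b\) as above, \(H(n) \to 1/2\) as \(n \to \infty\).
  On \((n_{0},\infty)\), the function \(H\) is non-decreasing if
  \(\delta \geq \gamma \geq 0\) and non-increasing if
  \(\delta \leq \gamma \leq 0\).
\end{theorem}

This contains Theorem~3 of~\cite{Wiklund}. For \(p \leq 1/2\), the hypothesis
there is that \(a \geq 1 \geq b\) or that \(a-1-p(a+b-2)>0\). Either one gives
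\(\delta \geq \gamma \geq 0\), because
\begin{equation*}
  \delta-\gamma = q(a-1)-p(b-1) = a-1-p(a+b-2).
\end{equation*}
For \(p \geq 1/2\) all these inequalities are reversed.

Wiklund conjectured that \(H\) is monotone for all \(p\), \(a\) and \(b\). For a
counterexample take \(p=3/10\), \(a=1\) and \(b=2\). Then
\(W_{-10/7} \sim \pbeta(4/7,1)\) and \(W_{0} \sim \pbeta(1,2)\), so that
\begin{equation*}
  H(-10/7) = (3/10)^{4/7} = 0.502\ldots, \qquad H(0) = 0.51, \qquad
  \lim_{n\to\infty} H(n) = 0.5.
\end{equation*}
All the exceptions can be described.

\begin{theorem}\label{thm:sharp}
  On \((n_{0},\infty)\), the function \(H\) is non-decreasing if
  \(\delta \geq \max(0,\gamma/3)\), non-increasing if
  \(\delta \leq \min(0,\gamma/3)\), and not monotone otherwise.
\end{theorem}

The boundary case \(a=b=1/3\) corresponds to Kerman's
approximation~\cite{Kerman} \((\alpha-1/3)/(\alpha+\beta-2/3)\) to the median of
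\(\pbeta(\alpha,\beta)\). In that case we recover the fact that the
approximation is a lower bound when \(1/3<\alpha<\beta\), for which see
Lyon~\cite[Theorem~5]{Lyon}.

\section{Proofs}

The binomial theorem needs only the fact that a convex function lies above its
tangents.

\begin{proof}[Proof of Theorem~\ref{thm:binomial}]
  Put \(k=\mu+l\). For \(x \in [0,1]\) let
  \(F(x)=\prob(\pbinom(n,x) \geq k)\) and \(Y \sim \pbinom(n-1,x)\). The
  derivative of \(\prob(\pbinom(n,x)=j)\) is \(n\prob(Y=j-1)-n\prob(Y=j)\), and
  summing over \(j \geq k\) gives
  \begin{equation*}
    F'(x) = n\prob(Y=k-1) = n\binom{n-1}{k-1}x^{k-1}(1-x)^{n-k}.
  \end{equation*}
  This increases on \(I=[0,(k-1)/(n-1)]\), so \(F\) is convex there. Since
  \(\mu \leq k-1\), the points \(\mu/n\), \(\mu/(n-1)\) and \((\mu-1)/(n-1)\)
  all lie in \(I\).

  Separating the last trial gives \(F(x)=\prob(Y \geq k)+x\prob(Y=k-1)\). Hence,
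  for every \(x \in I\),
  \begin{equation*}
    F(\mu/n) \geq F(x)+(\mu/n-x)F'(x)
    = \prob(Y \geq k)+\big(\mu-(n-1)x\big)\prob(Y=k-1).
  \end{equation*}
  The coefficient \(\mu-(n-1)x\) is \(0\) at \(x=\mu/(n-1)\) and \(1\) at
  \(x=(\mu-1)/(n-1)\). These two choices show that
  \begin{equation*}
    \prob(X_{n,\mu} \geq k) \geq \prob(X_{n-1,\mu} \geq k)
    \quad\text{and}\quad
    \prob(X_{n,\mu} \geq k) \geq \prob(X_{n-1,\mu-1} \geq k-1).
  \end{equation*}
  In other words, \(T(\mu,\nu)=\prob(X_{\mu+\nu,\mu} \geq \mu+l)\) is
  non-decreasing in each of the integers \(\mu \geq 1\) and \(\nu \geq l\).
  Therefore
  \begin{equation*}
    T(1,l) \leq T(\mu,l) \leq T(\mu,n-\mu) \leq T(n,n).
  \end{equation*}
  The first three terms are those of the theorem. The last is
  \(\prob(\pbinom(2n,1/2) \geq n+l)\), which is less than \(1/2\) by symmetry.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binomial}]
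  Binomial tails increase with the success probability, as \(F' \geq 0\) above.
  So
  \begin{equation*}
    \prob(X_{n,\mu}>\mu+l) = \prob(X_{n,\mu} \geq m+l+1)
    \geq \prob(X_{n,m} \geq m+l+1),
  \end{equation*}
  and Theorem~\ref{thm:binomial} applies because \(m+l+1 \leq n\). For the
  Poisson bounds, let \(\nu \to \infty\) in
  \(T(1,\nu) \leq T(\lambda,\nu) < 1/2\).
\end{proof}

For the beta distribution, we compare the mass on the two sides of \(p\) at each
level of the function
\begin{equation*}
  \varphi(x) = p\log\frac{p}{x}+q\log\frac{q}{1-x}, \qquad
  \varphi'(x) = \frac{x-p}{x(1-x)}.
\end{equation*}
It decreases from \(\infty\) to \(0\) on \((0,p]\) and increases from \(0\) to
\(\infty\) on \([p,1)\). For \(t>0\), the equation \(\varphi(x)=t\) thus has two
solutions \(x_{+}=p+u\) and \(x_{-}=p-v\), with \(0<u<q\) and \(0<v<p\). Both
are smooth in \(t\) and satisfy \(x'=x(1-x)/(x-p)\). Integrating \(\varphi'\)
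from \(p\) to each of them gives
\begin{equation}\label{eq:levels}
  \int_{0}^{u}\frac{s\,ds}{(p+s)(q-s)} = t
  = \int_{0}^{v}\frac{s\,ds}{(p-s)(q+s)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
  Passing to \(1-W_{n}\) exchanges \((p,a)\) with \((q,b)\), changes the signs
  of \(\gamma\) and \(\delta\), and replaces \(H\) by \(1-H\). We may therefore
  assume \(\gamma \geq 0\). Then
  \((p+s)(q-s)-(p-s)(q+s)=2\gamma s \geq 0\), so \eqref{eq:levels} forces
  \(u \geq v\).

  The density of \(W_{n}\) is \(C_{n}x^{a-1}(1-x)^{b-1}e^{-n\varphi(x)}\) for a
  constant \(C_{n}>0\). Substituting \(t=\varphi(x)\) on the two sides of \(p\)
  turns it into
  \begin{equation*}
    C_{n}e^{-nt}w_{\pm}(t), \qquad\text{where}\quad
    w_{\pm}=\frac{x_{\pm}^{a}(1-x_{\pm})^{b}}{|x_{\pm}-p|}.
  \end{equation*}
  Thus \(S_{n}=\varphi(W_{n})\) has density \(C_{n}e^{-nt}(w_{+}+w_{-})\), and
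  with \(R=w_{+}/w_{-}\) we have
  \begin{equation}\label{eq:mixture}
    H(n) = \expect\Big(\frac{1}{1+R(S_{n})}\Big).
  \end{equation}

  As \(n \to \infty\), the mean of \(W_{n}\) tends to \(p\) and its variance to
  \(0\), so \(S_{n} \to 0\) in probability. As \(t \to 0\), both \(u\) and \(v\)
  are asymptotic to \(\sqrt{2pqt}\) by \eqref{eq:levels}, so \(R(t) \to 1\).
  Bounded convergence gives \(H(n) \to 1/2\).

  For \(m>n\), the ratio of the density of \(S_{m}\) to that of \(S_{n}\) is a
  multiple of \(e^{-(m-n)t}\), so it crosses \(1\) once, from above. Hence
  \(S_{n}\) is stochastically decreasing in \(n\). By \eqref{eq:mixture},
  \emph{if \(R\) is monotone, then \(H\) is monotone in the same direction.}

  It remains to differentiate. On either branch, with \(y=x-p\),
  \begin{equation*}
    (\log w)' = \frac{a(1-x)-bx}{y}-\frac{x(1-x)}{y^{2}}
    = 1-a-b+\frac{\delta-\gamma}{y}-\frac{pq}{y^{2}}.
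  \end{equation*}
  Subtracting the value at \(y=-v\) from the value at \(y=u\) gives
  \begin{equation}\label{eq:derivative}
    (\log R)' = \Big(\frac1u+\frac1v\Big)(\delta-\gamma+D),
    \qquad\text{where}\quad D=\frac{pq}{v}-\frac{pq}{u} \geq 0.
  \end{equation}
  So \(R\), and with it \(H\), is non-decreasing when \(\delta \geq \gamma\).
\end{proof}

Both of Wiklund's theorems are now proved. The inequality \(u \geq v\) and the
ratio \(R\) appear in other notation in Lemmas~6 and~5 of~\cite{Wiklund}, where
\(R\) is split into two factors that are studied separately. Keeping it whole
means that any better estimate of \(D\) in \eqref{eq:derivative} improves the
theorem. The following one is needed only for Theorem~\ref{thm:sharp}.

\begin{lemma}\label{lemma:D}
  If \(\gamma>0\), then \(2\gamma/3 \leq D(t) < \gamma\) for all \(t>0\), and
  \(D(t) \to 2\gamma/3\) as \(t \to 0\).
\end{lemma}

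\begin{proof}
  Let
  \begin{align*}
    A(z) &= z(z+q)(z-p) = z^{3}+\gamma z^{2}-pqz,\\
    B(z) &= z(z-q)(z+p) = z^{3}-\gamma z^{2}-pqz,
  \end{align*}
  and put \(\xi=pq/u\). Then \(\xi>p\) and \(\xi+D=pq/v>q\). The substitution
  \(s=pq/z\) in \eqref{eq:levels} gives
  \begin{equation*}
    \int_{\xi}^{\infty}\frac{dz}{A(z)}
    = \int_{\xi+D}^{\infty}\frac{dz}{B(z)}
    = \int_{\xi}^{\infty}\frac{dz}{B(z+D)}.
  \end{equation*}
  By continuity, \(A(z)=B(z+D)\) for some \(z>\xi\). Since \(B\) increases on
  \([q,\infty)\) and \(z+\gamma>q\), the inequality \(D \geq \gamma\) would give
  \begin{equation*}
    B(z+D) \geq B(z+\gamma) = (z+\gamma)(z-p)(z+q) > A(z).
  \end{equation*}
  Hence \(0 \leq D<\gamma<q\). Expanding \(A(z)=B(z+D)\) yields
  \begin{equation*}
    (3D-2\gamma)\,z(z+D) = D(q-D)(p+D).
  \end{equation*}
  The right side lies in \([0,1]\), so \(0 \leq 3D-2\gamma \leq \xi^{-2}\).
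  Finally, \(\xi \to \infty\) as \(t \to 0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
  Again assume \(\gamma \geq 0\). If \(\gamma=0\), then \(u=v\) and \(D=0\), so
  \((\log R)'\) has the sign of \(\delta\) and the result follows. If
  \(\gamma>0\), Lemma~\ref{lemma:D} gives
  \begin{equation*}
    \delta-\gamma/3 \leq \delta-\gamma+D < \delta.
  \end{equation*}
  By \eqref{eq:derivative}, \(R\) is non-decreasing for
  \(\delta \geq \gamma/3\) and non-increasing for \(\delta \leq 0\), and so is
  \(H\).

  Suppose now that \(0<\delta<\gamma/3\). By the limit in Lemma~\ref{lemma:D},
  \(R'<0\) on some interval \((0,2\varepsilon]\). Since \(R(0+)=1\), we have
  \(w_{-}>w_{+}\) there. Fix \(n_{1}>\max(n_{0},0)\). For \(n \geq n_{1}\),
  splitting the integral at \(\varepsilon\) and \(2\varepsilon\) gives
  \begin{equation*}
    \frac{2H(n)-1}{C_{n}} = \int_{0}^{\infty}e^{-nt}(w_{-}-w_{+})\,dt
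    \geq e^{-n\varepsilon}\int_{0}^{\varepsilon}(w_{-}-w_{+})\,dt
    -\frac{e^{-2\varepsilon(n-n_{1})}}{C_{n_{1}}}.
  \end{equation*}
  Thus \(H(n)>1/2\) for large \(n\). As its limit is \(1/2\), the function \(H\)
  cannot be non-decreasing.

  On the other hand, \(\delta>0\) implies \(n_{0}=-b/q\). As \(n\) decreases to
  \(n_{0}\), the two parameters of \(W_{n}\) tend to \(\delta/q>0\) and \(0\).
  Hence \(\expect(W_{n}) \to 1\), and
  \(H(n) \leq \expect(1-W_{n})/q \to 0\). So \(H\) cannot be non-increasing
  either.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKKP} J.~Ai, V.~Karagiannis, O.~Ku\v{z}elka and C.~Pelekis.
  On the probability that a discrete IFR random variable exceeds its mean.
  arXiv:2610.24726 (2026).

\bibitem{AS} T.~W. Anderson and S.~M. Samuels.
  Some inequalities among binomial and Poisson probabilities.
  \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol.~1 (1967), 1--12.

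\bibitem{Doerr} B.~Doerr.
  An elementary analysis of the probability that a binomial random variable
  exceeds its expectation. \emph{Statist. Probab. Lett.} 139 (2018), 67--74.

\bibitem{GM} S.~Greenberg and M.~Mohri.
  Tight lower bound on the probability of a binomial exceeding its expectation.
  \emph{Statist. Probab. Lett.} 86 (2014), 91--98.

\bibitem{Hoeffding} W.~Hoeffding.
  On the distribution of the number of successes in independent trials.
  \emph{Ann. Math. Statist.} 27 (1956), 713--721.

\bibitem{JS} K.~Jogdeo and S.~M. Samuels.
  Monotone convergence of binomial probabilities and a generalization of
  Ramanujan's equation. \emph{Ann. Math. Statist.} 39 (1968), 1191--1195.

\bibitem{Kerman} J.~Kerman.
  A closed-form approximation for the median of the beta distribution.
  arXiv:1111.0433 (2011).

\bibitem{Lyon} R.~F. Lyon.
  On the median of the beta distribution in relation to the median of the gamma
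  distribution. arXiv:2610.39202 (2026).

\bibitem{PR} C.~Pelekis and J.~Ramon.
  A lower bound on the probability that a binomial random variable is exceeding
  its mean. arXiv:1604.06283 (2016).

\bibitem{PinelisGamma} I.~Pinelis.
  Monotonicity properties of the gamma family of distributions.
  arXiv:2012.13578 (2020).

\bibitem{PinelisBin} I.~Pinelis.
  Best lower bound on the probability of a binomial exceeding its expectation.
  \emph{Statist. Probab. Lett.} 179 (2021), 109224. arXiv:2108.04916.

\bibitem{Wiklund} T.~Wiklund.
  Another look at binomial and related distributions exceeding values close to
  their centre. arXiv:2308.05435 (2023).

\end{thebibliography}

\end{document}
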